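# Detection with Boundedly Many Bit Errors using Quantized Received Signals of Well-Conditioned Spread Linear Vector Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Detection of $K$ uniform binary inputs from the quantized outputs of a linear vector channel is analyzed for a fixed channel matrix and a quantizer without dither. The matrix is assumed to be *spread*: its entries are $O(K^{-1/2})$, its norm is bounded, its row norms are bounded below, and some bounded linear filter leaves little cross-talk. For a noiseless channel we prove that, for all but a fraction $K^{-2}$ of the inputs, a polynomial-time procedure turns any estimate with a small enough constant fraction of errors into one with $O(1)$ errors. If the matrix is also well conditioned and the step size is below a constant independent of $K$, the optimal bit error probability is therefore $O(1/K)$. Walsh–Hadamard matrices show that this order cannot be improved, even at arbitrarily small fixed step sizes. For orthogonal spread matrices, every fixed step size up to $3/4$ of the root-mean-square output gives $O(1)$ errors with probability tending to one. With Gaussian noise of variance $\sigma_0^2$, the bound for well-conditioned matrices becomes $O(\sigma_0+K^{-1/2})$.

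## 1. INTRODUCTION

A digital receiver sees the channel output only through an analog-to-digital (A/D) converter. If quantization acted like independent Gaussian noise, a converter of fixed resolution would leave a positive bit error probability. Nakamura [1] found by the replica method that it need not. For a noiseless channel whose matrix has independent and identically distributed (i.i.d.) entries, his equations have a perfect detection solution at every step size and load. In part of the parameter plane this solution describes the optimal detector. However, many code-division multiple-access (CDMA) and orthogonal frequency-division multiplexing (OFDM) systems use deterministic matrices, such as Walsh–Hadamard and Fourier matrices. This raises the question of whether perfect detection depends on the randomness of the matrix.

For i.i.d. matrices the replica formula has been proved [2]. So has the isolation of typical solutions of the related binary perceptron [3–5]. These proofs use the independence of the rows. Guarantees for scalar quantization with structured matrices rely on random dither [6, 7] or on a Gaussian generating sequence [8]. Universality theorems for message passing [9, 10] cover certain deterministic matrices. They describe a fixed number of iterations, so they can bound the number of errors by $o(K)$ at best.

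In this paper the matrix and the quantizer are fixed, and we rely only on the randomness of the transmitted bits. For every spread matrix (Definition 1), one comparator bit per output suffices to reduce a small constant fraction of errors to a bounded number (Theorem 1). This gives bit error probability $O(1/K)$ for every noiseless well-conditioned spread channel at a sufficiently small constant step size (Theorem 2). An arithmetic obstruction shows that this order is exact for the class (Theorem 3). Combining Theorem 1 with [9] gives explicit step sizes for orthogonal matrices, and covers some overloaded systems obtained by deleting rows at random (Theorem 4).

The main tool is Proposition 1. It shows that sums over the outputs near a threshold cancel as they would for independent outputs, down to windows of width $O(K^{-1/2})$. Its proof builds on Chatterjee's moment inequality for exchangeable pairs [11]. We also use Maurey's empirical method [12], which Rudelson and Vershynin applied to Fourier matrices [13]. Our cost function is a smoothed relative of the one in [14].

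## 2. CHANNEL MODEL AND QUANTIZATION WITHOUT DITHER

Let $x$ be uniform on $\{+1,-1\}^K$. Let $H$ be a real $N\times K$ matrix known to the receiver, and put $u=Hx$. The received signal is $u+\sigma_0\nu$, where $\nu$ is an independent standard Gaussian vector. The A/D converter with step size $d$ returns the integer $n_\mu$ nearest to $(u_\mu+\sigma_0\nu_\mu)/d$. The optimal detector maximizes the posterior marginals. Its expected fraction of wrong bits is denoted by $P_b$, and no detector has a smaller one.

For a threshold $t$, the comparator bit $b_\mu$ is $1$ if $u_\mu>t$ and $0$ if $u_\mu<t$. All ties are resolved by a fixed rule. When $\sigma_0=0$ and $t=d/2$, we have $b_\mu=\mathbf 1\{n_\mu\ge1\}$.

We write $|\cdot|_p$ for the $\ell_p$ norm, $|\cdot|=|\cdot|_2$, $\|H\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Scalar functions act on vectors componentwise. The standard Gaussian measure is $Dz$, and $Q(a)=\int_a^\infty Dz$.

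**Definition 1.** Let $M\ge1$. The matrix $H$ is *$M$-spread* if the following hold.

- (S1) $|H_{\mu k}|\le M/\sqrt K$, $\|H\|\le M$, and every row has Euclidean norm at least $1/M$.
- (S2) There is a matrix $A$ with $\|A\|\le M$ such that every column of $B=I-AH$ has $\ell_4$ norm at most $MK^{-1/4}$.

It is *well conditioned* if in addition $|Hz|\ge|z|/M$ for all $z$.

Condition (S1) implies $N\le M^4K$. If $|Hz|\ge |z|/M$ for all $z$, then (S2) is automatic, with the decorrelator $A=H^+$ and $B=0$. Examples are all normalized Hadamard matrices, and the real form of an OFDM channel whose subcarrier gains are bounded above and below.

With the matched filter $A=H^T$, the definition also covers overloaded sets of $\pm1/\sqrt N$ signatures with bounded $\|H\|$ and cross-correlations $O(K^{-1/2})$.

Throughout, $H$ is $M$-spread and $|t|\le M$. The positive constants $C,c$ depend only on $M$ and on fixed auxiliary functions and exponents. We take $K$ large, since bounded $K$ is covered by enlarging constants.

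## 3. PERFORMANCE ANALYSIS USING A MULTISCALE METHOD

### 3.1 REFINEMENT PROCEDURE

Call a real Schwartz function *band-limited* if its Fourier transform is supported in $[-1/4,1/4]$. Fix an even band-limited probability density $\theta$ that is positive on $[-1,1]$. The normalized square of the Fourier transform of an even nonnegative bump on $[-1/8,1/8]$ is one such density. Let $\Theta$ be its distribution function, and let $\Lambda'=\Theta$. Put
$$y^\delta_\mu=(u_\mu-t)/\delta .$$
Let $\delta_0$ be the power of two in $[L/\sqrt K,\,2L/\sqrt K)$, where the constant $L$ is fixed in Section 3.3.

A *round* with parameter $s$ takes an estimate $\hat x\in\{\pm1\}^K$ and observed bits $b'\in\{0,1\}^N$. Put $\rho=s/K$, and let $\delta$ be the power of two in $(\rho^{1/20}/2,\,\rho^{1/20}]$. Define
$$\bar\psi=\mathsf E[\Theta(y^{\delta_0})-\Theta(y^\delta)],$$
which does not depend on the transmitted vector. The round minimizes the convex function
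$$\ell(x')=\sum_\mu\Big[\delta\,\Lambda\Big(\frac{(Hx')_\mu-t}{\delta}\Big)-(b'_\mu-\bar\psi_\mu)(Hx')_\mu\Big]\tag{1}$$
to within $\rho^{1/160}s$ over the set $\{x'\in[-1,1]^K:\ |x'-\hat x|_1\le2s\}$. It then replaces $\hat x$ by the sign of the point found.

**Theorem 1.** *For every $M$ there are $\rho_0>0$ and $s_0<\infty$ with the following property. For every $M$-spread $H$ and every $|t|\le M$, there is a set $\mathcal T$ of inputs of probability at least $1-K^{-2}$ on which refinement succeeds. Namely, let $x\in\mathcal T$, let $\hat x$ be any estimate with at most $\rho_0K$ errors, and let $b'$ differ from $b$ in at most $\Delta$ places. Then the rounds $s=\rho_0K,\ \rho_0K/2,\dots$, run while $s>s_0(1+\Delta)$, return an estimate with at most $s_0(1+\Delta)$ errors.*

Both $\hat x$ and $b'$ may depend on $x$ in any way.

The Hessian of $\ell$ has norm at most $C/\delta$, and the feasible set has squared diameter at most $8s$. The Frank–Wolfe method [15] therefore completes all rounds with $O(K^{1/16})$ multiplications by $H$ and $H^T$. Each $\bar\psi_\mu$ is a one-dimensional Fourier integral involving a product of cosines, and can be computed in advance in polynomial time.

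### 3.2 CANCELLATION NEAR A THRESHOLD

Let $x^k$ be $x$ with bit $k$ reversed. Put
$$D_kF=\tfrac12\big(F(x)-F(x^k)\big),\qquad \nabla F=(D_kF)_k,\qquad \mathcal L=\sum_kD_k,$$
and write $\|\nabla F\|_p$ for the $L^p$ norm of $|\nabla F|$. We use two standard inequalities [16]. For $p\ge2$,
$$\|F-\mathsf EF\|_p\le C\|\nabla F\|_p.\tag{2}$$
If $F$ is a supremum of functions whose gradients have length at most $v$ everywhere, then
$$\mathsf P(F>\mathsf EF+\lambda)\le e^{-c\lambda^2/v^2}.\tag{3}$$

For $F=\sum_\mu f_\mu(u_\mu)$, let $r_\mu$ be the maximum of $|f_\mu''|$ within distance $2M/\sqrt K$ of $u_\mu$. Taylor's formula gives $|D_kF-x_k(H^Tf'(u))_k|\le\sum_\mu H_{\mu k}^2r_\mu$. The matrix $(H_{\mu k}^2)$ has bounded Frobenius norm, so
$$|\nabla F|\le C\big(|f'(u)|+|r|\big).\tag{4}$$

We have $\mathsf Ee^{i\xi u_\mu/\delta}=\prod_k\cos(\xi H_{\mu k}/\delta)$, and $|\cos a|\le e^{-a^2/2}$ for $|a|\le1$. Hence, if $\hat f$ is supported in $[-1/2,1/2]$ and $\delta\ge M/\sqrt K$,
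$$|\mathsf Ef(y^\delta_\mu)|\le\int|\hat f(\xi)|\,e^{-c\xi^2/\delta^2}d\xi.\tag{5}$$

Let $w(y)=(1+y^2)^{-1}$. Let $\mathcal G$ consist of the real Schwartz functions $g$ such that $\hat g$ is supported in $[-1/2,1/2]$ and $|g^{(j)}|\le w$ for all $j\ge0$. This class is closed under differentiation and under multiplication by numbers in $[-1,1]$. For $g=(g_\mu)\in\mathcal G^N$ put
$$T[g]=\sum_\mu g_\mu(y^\delta_\mu),\qquad W_\delta=\Big\|\Big(\sum_\mu w(y_\mu^\delta)\Big)^{1/2}\Big\|_p .$$

**Lemma 1.** *Let $p\ge2$ be even. There is $L=L(M,p)$ such that, for $L/\sqrt K\le\delta\le1$ and $g\in\mathcal G^N$,*
$$\|T[g'']-\mathsf ET[g'']\|_p\le C\big(W_\delta+\sqrt{\delta K}\big).$$

*Proof.* Write $y=y^\delta$. Let $m\le2N$ be the supremum of the left side over $\mathcal G^N$. We bound $m$ in terms of itself.

Since $|\hat g_\mu|\le\pi$, (5) gives $|\mathsf ET[g'']|\le C\delta^3K$. Thus $\|T[g'']\|_p\le m':=m+C\delta^3K$ for all $g\in\mathcal G^N$. Take $L\ge2M$ and put
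$$a_{\mu k}=2H_{\mu k}/\delta,\qquad \kappa=2M/(\delta\sqrt K),\qquad V=W_\delta+\kappa m'.$$
Then $|a_{\mu k}|\le\kappa\le2M/L\le1$.

Reversing bit $k$ changes $y_\mu$ by $-a_{\mu k}x_k$. The convergent Taylor series gives
$$D_kT[g]=\frac{x_k}{\delta}(H^Tg'(y))_k-\frac14\sum_\mu a_{\mu k}^2g_\mu''(y_\mu)+R_k,\tag{6}$$
$$R_k=-\frac12\sum_{j\ge3}\frac{(-x_k)^j}{j!}\sum_\mu a_{\mu k}^jg_\mu^{(j)}(y_\mu).$$
For $j\ge2$, the sum $\sum_\mu a_{\mu k}^jg_\mu^{(j)}(y_\mu)$ equals $\kappa^jT[\tilde g'']$, where $\tilde g_\mu=(a_{\mu k}/\kappa)^jg_\mu^{(j-2)}\in\mathcal G$. Its $L^p$ norm is therefore at most $\kappa^jm'$, and $\|R_k\|_p\le\kappa^3m'$. Minkowski's inequality and $\kappa\sqrt K=2M/\delta$ now give, for every $g\in\mathcal G^N$,
$$\|\nabla T[g]\|_p\le MW_\delta/\delta+C\sqrt K\kappa^2m'\le CV/\delta.\tag{7}$$

Let $\lambda_\mu=\sum_kH_{\mu k}^2\ge M^{-2}$, and let $G=T[(g_\mu/\lambda_\mu)_\mu]$. Apply (6) to $G$, sum over $k$, and substitute $u_\mu=t+\delta y_\mu$. This yields $T[g'']=-\delta^2\mathcal LG+Z$, where
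$$Z=\delta t\sum_\mu\frac{g_\mu'(y_\mu)}{\lambda_\mu}+\delta^2\sum_\mu\frac{y_\mu g_\mu'(y_\mu)}{\lambda_\mu}+\delta^2\sum_kR_k$$
and $R_k$ now refers to $G$. We bound the three terms after centering.

- The first has $L^p$ norm at most $CV$, by (2) and (7).
- In the second, the first two derivatives of each summand with respect to $u_\mu$ are at most $Cw(y_\mu)^{1/2}$ in absolute value. A shift by at most $\kappa$ changes $w$ by a bounded factor. So (2) and (4) give the bound $CW_\delta$.
- The third has norm at most $C\delta^2K\kappa^3m'\le C\kappa m'$.

Hence $\|Z-\mathsf EZ\|_p\le CV$.

Put $S=T[g'']-\mathsf ET[g'']=-\delta^2\mathcal LG+Z-\mathsf EZ$. Each $D_k$ is an orthogonal projection, and $|D_kG||D_kS|$ is unchanged when bit $k$ is reversed. Also
$$|a^{p-1}-a'^{\,p-1}|\le\tfrac{p-1}{2}|a-a'|\,(a^{p-2}+a'^{\,p-2}).$$
As in [11], these facts give
$$|\mathsf E[S^{p-1}\mathcal LG]|=\Big|\sum_k\mathsf E[D_k(S^{p-1})\,D_kG]\Big|\le(p-1)\|\nabla G\|_p\|\nabla S\|_p\|S\|_p^{p-2}.$$
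With (7) we obtain $\|S\|_p^2\le CV^2+CV\|S\|_p$, so $\|S\|_p\le CV$. Taking the supremum over $g$,
$$m\le C(W_\delta+\kappa m+\kappa\delta^3K),$$
where $C$ does not depend on $L$. Choose $L$ so that $C\kappa\le1/2$, and note that $\kappa\delta^3K\le2M\sqrt{\delta K}$. ∎

**Proposition 1.** *Let $f$ be band-limited, let $p\ge2$ be even, and let $L$ be as in Lemma 1. For $L/\sqrt K\le\delta\le1$ and fixed coefficients $|c_\mu|\le1$,*
$$\Big\|\sum_\mu c_\mu\big(f(y^\delta_\mu)-\mathsf Ef(y_\mu^\delta)\big)\Big\|_p\le C\sqrt{\delta K}.$$

*Proof.* Let $\chi$ be smooth and even, equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Choose $J$ with $2^J\delta\in(1/2,1]$. Then $f(y)=\sum_{j=0}^J2^{-j}f_j(2^{-j}y)$, where
$$\hat f_j(\xi)=\hat f(2^{-j}\xi)\big(\chi(\xi)-\chi(2\xi)\big)\quad(j<J),\qquad \hat f_J(\xi)=\hat f(2^{-J}\xi)\chi(\xi).$$

For $j<J$, $\hat f_j$ vanishes on $[-1/8,1/8]$. So $f_j=g_j''$, where $\hat g_j=-\hat f_j/\xi^2$ and its first two derivatives are bounded uniformly in $j$. Two integrations by parts show that $g_j\in C\mathcal G$, and Lemma 1 applies at scale $2^j\delta$.

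The term $j=J$ contributes at most $C2^{-J}\sqrt K\le C\delta\sqrt K$, by (2) and (4). The norm in question is therefore at most
$$C\sum_{j<J}2^{-j}\big(W_{2^j\delta}+\sqrt{2^j\delta K}\big)+C\delta\sqrt K.\tag{8}$$

The trivial estimate $W_\delta\le\sqrt N$ bounds (8) by $C\sqrt K$. Apply this with $f=\theta$, and use (5). The count $N_\delta=\#\{\mu:|u_\mu-t|\le\delta\}$ then satisfies
$$\|N_\delta\|_p\le C(\delta K+\sqrt K)\le C\delta K.$$
This also holds trivially for $\delta>1$. Since $\sum_\mu w(y^\delta_\mu)\le C\sum_{j\ge0}4^{-j}N_{2^j\delta}$, we get $W_\delta\le C\sqrt{\delta K}$ at every admissible scale. Inserting this into (8) proves the claim. ∎

We shall also use the following fact. Every bounded, rapidly decreasing function $r\ge0$ has a band-limited majorant, namely $C\,\theta*\tilde r$ with $\tilde r(y)=\sup_{|y'-y|\le1}r(y')$.

### 3.3 LINEAR TERM OF THE COST

From now on $p=160$ and $q=96p$, and $L=L(M,q)$. The numbers $s,\rho,\delta$ and the vector $\bar\psi$ are related as in Section 3.1. Put
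$$\mathcal Z_s=\{z:\ |z|_1\le4s,\ |z|_\infty\le2\}.$$
Every $z\in\mathcal Z_s$ satisfies $|z|^2\le8s$.

**Lemma 2.** *With probability at least $1-K^{-3}$, for all $1\le s\le K$ and all $z\in\mathcal Z_s$,*
$$|\langle b-\bar\psi-\Theta(y^\delta),Hz\rangle|\le Cs\big(\rho^{1/160}+s^{-1/2}+K^{-1/16}\big).$$

*Proof.* The function $f(y)=\Theta(y)-\Theta(y/2)$ is band-limited. Summing over powers of two $\eta$,
$$b-\bar\psi-\Theta(y^\delta)=\big(b-\Theta(y^{\delta_0})\big)+\sum_{\delta_0\le\eta<\delta}\big(f(y^\eta)-\mathsf Ef(y^\eta)\big).\tag{9}$$

*The sum in (9).* Let $Y^\eta=H^T(f(y^\eta)-\mathsf Ef(y^\eta))$. Proposition 1 gives $\|Y_k^\eta\|_q\le C\sqrt\eta$ for every $k$. We claim that, for each $\eta\in[\delta_0,1]$, with probability at least $1-CK^{-4}$,
$$|Y^\eta|_p\le CK^{1/p}\eta^{1/4}.\tag{10}$$

If $\eta\le K^{-1/(6p)}$, use $K^{-1/p}|Y^\eta|_p\le K^{-1/q}|Y^\eta|_q$ and Markov's inequality. The failure probability is at most $C\eta^{q/4}\le CK^{-4}$.

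Otherwise, use $\mathsf E|Y^\eta|_p\le CK^{1/p}\sqrt\eta$. The norm $|Y^\eta|_p$ is a supremum of forms $\langle v,Y^\eta\rangle$ with $|v|\le1$. By (4), each form has gradient of length at most $C\eta^{-2}$. By (3), the failure probability is at most $\exp(-cK^{2/p}\eta^{9/2})\le\exp(-cK^{1/p})$. This proves the claim.

Hölder's inequality and (10) give $|\langle Y^\eta,z\rangle|\le C\eta^{1/4}\rho^{-1/p}s$. The total over $\eta<\delta$ is at most $C\rho^{1/80-1/160}s$.

*The first term of (9).* It is bounded in absolute value by $f^*(y_\mu^{\delta_0})$ for a band-limited $f^*\ge0$. Write $\phi_\mu=f^*(y^{\delta_0}_\mu)$. By (5), $\mathsf E\phi_\mu\le CK^{-1/2}$. Proposition 1 and Markov's inequality show that, with probability at least $1-CK^{2-q/8}$,
$$\sum_\mu\phi_\mu\le C\sqrt K,\qquad \max_{k,l}\Big|\sum_\mu H_{\mu k}H_{\mu l}(\phi_\mu-\mathsf E\phi_\mu)\Big|\le K^{-5/8}.$$
On this event,
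$$\sum_\mu\phi_\mu(Hz)_\mu^2\le CK^{-1/2}|z|^2+K^{-5/8}|z|_1^2 .$$
The Cauchy–Schwarz inequality then gives $\sum_\mu\phi_\mu|(Hz)_\mu|\le C(\sqrt s+K^{-1/16}s)$.

A union bound over this event and the $O(\log K)$ scales completes the proof. ∎

### 3.4 CURVATURE OF THE COST

Call $z\in\mathcal Z_s$ *bad* for $x$ if $x_kz_k\ge0$ for all $k$, and $|z_k|\ge1$ for more than $s/2$ indices. In this subsection $1\le s\le\rho_0K$ with $\rho_0$ small. Put
$$\tau=\rho^{1/4},\qquad \Gamma(z)=\sum_\mu\min\{(Hz)_\mu^2,\tau^2\}.$$

We use Maurey's method [12] in the following form. Let $\mathcal N_m$ be the set of averages of $m$ vectors from $\{0,\pm4se_1,\dots,\pm4se_K\}$, and let $\mathcal N_0=\{0\}$. For $m\ge1$,
$$\log|\mathcal N_m|\le m\log(e+2eK/m).$$
Let $r\in\{2,4\}$, and let $G$ be a matrix whose columns have $\ell_r$ norm at most $a$. Then every $z\in\mathcal Z_s$ has an approximant $z_0\in\mathcal N_m$ with
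$$|G(z-z_0)|_r\le Csa/\sqrt{m+1}.\tag{11}$$
To see this, average $m$ independent vectors with mean $z$, and use the type 2 inequality in $\ell_r$.

A structured matrix can map a sparse vector to a few large outputs, which would make $\Gamma$ small. The next lemma shows that this does not happen for vectors whose signs agree with a typical input.

**Lemma 3.** *There is $c_1>0$ such that, with probability at least $1-e^{-cK^{1/9}}$, every bad $z$ satisfies $\Gamma(z)\ge c_1s$.*

*Proof.* Suppose that $z$ is bad and $\Gamma(z)<c_1s$. Apply (11) to $H$ and $B$ stacked, with $r=4$ and $m=\lfloor\rho^{1/8}s\rfloor$. This gives $z_0\in\mathcal N_m$ with
$$|H(z-z_0)|_4^4+|B(z-z_0)|_4^4\le Cs\rho^{3/4}.$$

Let $a$ be $Hz_0$ with its entries of absolute value at most $2\tau$ set to zero. Write $\zeta=Hz$ and $\epsilon=H(z-z_0)$. If $|\epsilon_\mu|\le\tau$, then $|\zeta_\mu-a_\mu|\le3\min\{|\zeta_\mu|,\tau\}$. Otherwise $|\zeta_\mu-a_\mu|\le3|\epsilon_\mu|$. Hence
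$$|\zeta-a|^2\le9\Gamma(z)+9|\epsilon|_4^4/\tau^2\le C(c_1+\rho^{1/4})s.$$

The vector $v=Aa+Bz_0$ depends only on $z_0$, and
$$z-v=A(\zeta-a)+B(z-z_0).$$
Therefore $|z_k-v_k|\ge1/2$ for at most $C(c_1+\rho^{1/4})s$ indices. This number is at most $s/20$ when $c_1$ and $\rho_0$ are small.

Let $T=\{k:|v_k|\ge1/2\}$. Since $z$ is bad, $|T|\ge9s/20$, and $x_k=\operatorname{sign}v_k$ for all but at most $|T|/9$ indices in $T$. For a fixed $z_0$, this has probability at most $e^{-cs}$, by Hoeffding's inequality.

If $m=0$, then $T$ is empty, which is impossible. If $m\ge1$, then $s\ge K^{1/9}$ and $\log|\mathcal N_m|\le C\rho^{1/8}s\log(1/\rho)$. A union bound over $z_0$ finishes the proof. ∎

**Lemma 4.** *With probability at least $1-e^{-cK^{1/9}}$, every bad $z$ satisfies*
$$\sum_{\mu:\ |u_\mu-t|\le\delta/2}\min\{(Hz)_\mu^2,\tau^2\}\ge c\,\delta s.$$

*Proof.* Take $\chi$ as in Proposition 1, with $0\le\chi\le1$. It suffices to bound from below
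$$\Phi(z)=\sum_\mu\chi(y_\mu^\delta)\min\{(Hz)_\mu^2,\tau^2\}.$$
Since $\delta\ge K^{-1/20}/2$, the Berry–Esseen theorem gives $\mathsf E\chi(y^\delta_\mu)\ge c\delta$.

Put $\gamma=\rho^{1/100}$ and $m=\lceil s/(\gamma\delta)^2\rceil$. By (11) with $G=I$, every $z\in\mathcal Z_s$ is within distance $C\gamma\delta\sqrt s$ of some $z_0\in\mathcal N_m$, and $|z_0|\le4\sqrt s$. Replacing $z$ by $z_0$ changes each of $\Phi$ and $\Gamma$ by at most $C\gamma\delta s$.

Fix such a $z_0$. By (4), the gradient of $\Phi(z_0)$ with respect to $x$ has length at most $C\delta^{-2}\tau\sqrt s$. Apply (3) to $-\Phi(z_0)$. This gives $\Phi(z_0)\ge c\delta\Gamma(z_0)-\gamma\delta s$, except with probability
$$\exp(-c\gamma^2\delta^6s/\tau^2)\le\exp(-cs\rho^{-0.18}).$$

On the other hand, $\log|\mathcal N_m|\le Cs\rho^{-0.12}\log(1/\rho)$, and $s\rho^{-0.18}\ge K^{0.18}$. So, with probability at least $1-e^{-cK^{0.18}}$,
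$$\Phi(z)\ge c\delta\Gamma(z)-C\gamma\delta s\qquad\text{for all }z\in\mathcal Z_s.$$
Lemma 3 gives the claim when $\rho_0$ is small. ∎

### 3.5 PROOF OF THEOREM 1

Let $\mathcal T$ be the set of inputs for which the conclusions of Lemmas 2 and 4 hold at all the values $s=2^{-j}\rho_0K\ge1$. Its probability is at least $1-K^{-2}$. It suffices to show that, for $x\in\mathcal T$, a round that starts with at most $s$ errors ends with at most $s/2$.

The true input $x$ is feasible in such a round. Hence the point $x'$ that is found satisfies
$$\ell(x')-\ell(x)\le\rho^{1/160}s.\tag{12}$$
The vector $z=x-x'$ lies in $\mathcal Z_s$ and has $x_kz_k\ge0$. If $\operatorname{sign}x'$ has more than $s/2$ errors, then $z$ is bad. With $\zeta=Hz$, (1) gives
$$\ell(x')-\ell(x)=\langle b'-\bar\psi-\Theta(y^\delta),\zeta\rangle+\sum_\mu V_\mu(\zeta_\mu),$$
$$V_\mu(a)=\frac{a^2}{\delta}\int_0^1(1-r)\,\theta(y^\delta_\mu-ra/\delta)\,dr.$$

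Each $V_\mu$ is convex, with minimum $0$ at $a=0$. We have $\tau\le\delta/2$, and $\theta\ge c$ on $[-1,1]$. Thus $V_\mu(a)\ge(c/\delta)\min\{a^2,\tau^2\}$ whenever $|u_\mu-t|\le\delta/2$. Lemma 4 gives $\sum_\mu V_\mu(\zeta_\mu)\ge cs$.

Moreover, $|\langle b'-b,\zeta\rangle|\le C\sqrt{\Delta s}$. With Lemma 2 we obtain
$$\ell(x')-\ell(x)\ge s\Big[c-C\big(\rho^{1/160}+s^{-1/2}+K^{-1/16}+\sqrt{\Delta/s}\big)\Big].$$
If $\rho_0$ is small and $s_0$ is large, this contradicts (12) for $s_0(1+\Delta)<s\le\rho_0K$. ∎

## 4. RESULTS

### 4.1 NOISELESS CHANNEL

Let $\sigma_0=0$ and $t=d/2$. The first consequence holds at any load and any fixed step size. It is a counterpart, for fixed matrices, of the perfect detection solution in [1].

**Corollary 1.** *Let $H$ be $M$-spread, let $d\le2M$, and let $x'$ be drawn from the posterior distribution. With probability at least $1-2K^{-2}$, the Hamming distance between $x$ and $x'$ is either at most $2s_0$ or greater than $\rho_0K$.*

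*Proof.* The vector $x'$ is uniformly distributed and has the same comparator bits as $x$. Suppose that both lie in $\mathcal T$ and are within distance $\rho_0K$. Then the procedure started at $x$, with $\Delta=0$, ends within distance $s_0$ of each of them. ∎

**Theorem 2.** *Let $H$ be $M$-spread and well conditioned, and let $0<d\le d_0:=\sqrt{\rho_0}/M^3$. A polynomial-time detector makes at most $s_0$ errors with probability at least $1-K^{-2}$. In particular, $P_b\le(s_0+1)/K$.*

*Proof.* We have $|dH^+n-x|\le M\sqrt N\,d/2\le\sqrt{\rho_0K}$. So $\operatorname{sign}(H^+n)$ has at most $\rho_0K$ errors. Apply Theorem 1 with $\Delta=0$. ∎

The remaining errors cannot be removed in general. The reason is that the extended Hamming code governs the Walsh transform modulo $8$.

**Theorem 3.** *Let $K=2^r$ and $H_{\mu k}=(-1)^{\mu\cdot k}/\sqrt K$ for $\mu,k\in\mathbb F_2^r$. If $d\sqrt K$ is a multiple of $16$, then every detector makes at least one error with probability at least $1/4-o(1)$. Hence $P_b=\Theta(1/K)$ along $K=4^j$, for every fixed $d=2^{-i}\le d_0$.*

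*Proof.* Let $S=\{k:x_k=-1\}$. Call $x$ a *center* if $|S|\equiv2\pmod4$ and $\sum_{k\in S}k=0$. For every $x$,
$$\sqrt K\,u_\mu=K\,\mathbf 1\{\mu=0\}-2|S|+4\,\#\{k\in S:\mu\cdot k=1\}.$$
For a center the last count is even. So $\sqrt Ku_\mu\equiv4\pmod8$ for all $\mu$, once $K\ge8$.

Reversing one bit changes each $\sqrt Ku_\mu$ by $\pm2$, while all thresholds are multiples of $8$ on this scale. The $K$ neighbors of a center therefore give the same quantized output, and a detector can recover at most one of them. Distinct centers differ in at least four bits, so their sets of neighbors are disjoint.

To count the centers, expand both defining conditions in characters:
$$\mathsf P(x\text{ is a center})=\frac1{4K}\sum_{l=0}^3\sum_\mu(-1)^l\prod_k\frac{1+\mathrm i^{\,l}(-1)^{\mu\cdot k}}2 .$$
The product equals $1$ for $(l,\mu)=(0,0)$ and vanishes for the other pairs with $l$ even. For $l$ odd it has modulus $2^{-K/2}$. The probability is thus $1/(4K)+O(2^{-K/2})$. Multiplying by $K-1$ gives the lower bound, and Theorem 2 gives the matching upper bound on $P_b$. ∎

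The constant $d_0$ is small because the decorrelator is a poor starting point. A better start is the turbo detector of [17, 18], whose state evolution we now recall.

Fix a load $\beta\ge1$. For $0<v\le1$, let $P\sim\mathcal N(0,1-v)$ and $X-P\sim\mathcal N(0,v)$ be independent. Let $n$ be the quantized value of $\sqrt\beta X$. Put
$$g_v(n,P)=\mathsf E[X-P\mid n,P]/v,\qquad F(v)=\mathsf E[g_v^2]/\beta.$$
The function $F$ is the Fisher information that appears in the saddle-point equations of [1], at $m=1-v$. Starting from $v_0=1$, define
$$E_j=\frac{F(v_j)}{1-v_jF(v_j)},\qquad \epsilon_j=1-\int\tanh(E_j+\sqrt{E_j}\,z)\,Dz,\qquad v_{j+1}=\frac{\epsilon_j}{1-E_j\epsilon_j}.\tag{13}$$
These satisfy $0<E_j<\infty$ and $0<v_{j+1}<1$, because $0<vF(v)<1$ and $\epsilon_j<1/(1+E_j)$.

**Theorem 4.** *Fix $M$, $\beta\ge1$ and $d>0$. For each $K$, let $U$ be any $K\times K$ orthogonal matrix with $|U_{\mu k}|\le M/\sqrt K$. Form $H$ by keeping each row of $\sqrt\beta\,U$ independently with probability $1/\beta$, so that $H=U$ when $\beta=1$. If $E_j\to\infty$ in (13), then a polynomial-time detector makes at most $s_1(M,\beta,d)<\infty$ errors, with probability tending to one over $x$ and the kept rows.*

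*The condition $E_j\to\infty$ holds if $\beta=1$ and $d\le3/4$. It also holds if $1<\beta<e/2$ and $d$ is small enough.*

*Proof.* **Spreading.** Let $a_\mu\in\{0,1\}$ indicate the kept rows. Condition (S1) is clear. Take $A=H^T$. Column $l$ of $B$ is then $U^T\operatorname{diag}(1-\beta a)\,Ue_l$.

The entries of this column are sums of $K$ independent centered terms of size $O(1/K)$, so its expected $\ell_4$ norm is $O(K^{-1/4})$. That norm is a convex, $O(K^{-1/2})$-Lipschitz function of $a$. Talagrand's inequality [16] gives (S2) with probability at least $1-Ke^{-c\sqrt K}$. By Theorem 1, it now suffices to find estimates with an arbitrarily small fraction of errors.

**Initial estimate.** Starting from $p^0=0$, iterate
$$r^j=p^j+U^T\operatorname{diag}(a)\,g_{v_j}(n,Up^j)/F(v_j),\qquad p^{j+1}=\eta_j(r^j),$$
$$\eta_j(r)=\frac{\tanh(E_jr)-E_j\epsilon_jr}{1-E_j\epsilon_j}.$$
The error $\xi^j=r^j-x$ equals $U^Tf_j(Ux,Up^j;a)$, where
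$$f_j(X,P;a)=a\,g_{v_j}(n,P)/F(v_j)-(X-P).$$

We use the following special case of [9, Theorem 2].

> Let $\Psi$ be a deterministic symmetric orthogonal matrix of order $2K$ with entries $O(K^{-1/2})$. Let $S$ be diagonal with independent uniform signs. Give each coordinate an i.i.d. label, independent of $S$ and taking finitely many values. Let $z^j=S\Psi S\,h_j(z^1,\dots,z^{j-1};\text{label})$, where the $h_j$ are fixed Lipschitz functions. Let $(Z_j)$ be centered Gaussian variables, independent of the label, with $\mathsf EZ_iZ_j=\mathsf Eh_ih_j$, where the $h_j$ are evaluated at the $Z$'s. Suppose that $\mathsf EZ_ih_j=0$ for all $i<j$. Then the joint empirical distribution of the labels and any fixed number of iterates converges in probability, together with second moments, to the law of the label and the $Z_j$.

Take $\Psi=\begin{pmatrix}0&U\\U^T&0\end{pmatrix}$, with labels distributed as $(x_k,a_\mu)$. The sequence $Ux,\xi^0,Up^1,\xi^1,\dots$ occupies alternate halves of the iterates. All the functions are odd for fixed $a$. The signs $S$ can therefore be removed by replacing $x$ with another uniform input.

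Denote the corresponding Gaussian variables by $X,\Xi_0,P_1,\Xi_1,\dots$, and put $P_0=0$. We check the orthogonality condition by induction. Suppose that $\mathsf EP_j^2=\mathsf EXP_j=1-v_j$. Since $\mathsf E[g_v\mid P]=0$ and $\mathsf E[g_v\cdot(X-P)]=v\,\mathsf Eg_v^2$, we get
$$\mathsf E[f_jX]=\mathsf E[f_jP_j]=0,\qquad \mathsf E\Xi_j^2=\mathsf Ef_j^2=1/F(v_j)-v_j=1/E_j.$$
For a single input bit $x$, the function $\tanh(E_jr)$ is the posterior mean given $r=x+\Xi_j$. This fact and Gaussian integration by parts give
$$\mathsf E[\Xi_j\eta_j]=0,\qquad \mathsf E\eta_j^2=\mathsf E[x\eta_j]=1-v_{j+1}.$$

The families $(X,P_1,\dots)$ and $(\Xi_0,\Xi_1,\dots)$ are independent. Indeed, by induction each cross-covariance is the mean of a product of two independent centered variables. By Gaussian regression, each function is then orthogonal to all earlier variables.

It remains to deal with the discontinuity of $f_j$. This function is Lipschitz in $P$, uniformly in $X$, and has bounded jumps in $X$ at the thresholds. Convolve it in $X$ with an even kernel supported in $[-\omega,\omega]$. The result is odd and Lipschitz. It differs from $f_j$ by a bounded amount, and only within distance $\omega$ of a threshold.

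At each step, subtract from the smoothed $f_j$ a linear function of $(X,P_j)$, and from $\eta_j$ a multiple of $\Xi_j$, so as to restore orthogonality. By induction, as $\omega\to0$, these coefficients tend to zero and the covariances tend to those above. Here we use that $(X,P_j)$ is nondegenerate for $j\ge1$.

The quoted theorem applies to the modified iteration. Both iterations use the same vector $Ux$, whose empirical law tends to $\mathcal N(0,1)$, and both are Lipschitz in their other arguments. After a fixed number of steps they therefore differ by $o_\omega(1)\sqrt K$, with probability tending to one.

Consequently the error fraction of $\operatorname{sign}r^j$ tends to $Q(\sqrt{E_j})$ in probability. If $E_j\to\infty$, this is below $\rho_0$ for some fixed $j$.

**Explicit ranges.** Assume $d\le3/4$. The Fisher information of $n$ is at least that of the single comparator at $t'=d/(2\sqrt\beta)$. Given $P$, the latter is at least $\frac{2}{\pi v}e^{-(P-t')^2/v}$. Averaging over $P$,
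$$F(v)\ge\frac{2}{\pi\beta}\,\frac{e^{-t'^2/(2-v)}}{\sqrt{v(2-v)}}\ge\frac{0.4}{\beta\sqrt v}\qquad(v\le0.01).$$
Also $\epsilon_j\le e^{-E_j/2}$, since $1-\tanh a\le e^{-a}$. So $E_j\ge16$ implies $v_{j+1}\le1.01e^{-E_j/2}$, and hence
$$E_{j+1}\ge0.39\,\beta^{-1}e^{E_j/4}.\tag{14}$$

A log-concave law on an interval of length at most $d$ has variance at most $d^2/\pi^2$ [19]. Therefore
$$0\le v-\beta v^2F(v)=\mathsf E\operatorname{Var}(X\mid n,P)\le d^2/\pi^2.\tag{15}$$
For $\beta=1$ this gives $E_0\ge\pi^2/d^2-1>16$. Then (14) gives $E_{j+1}\ge E_j+1$ for all $j$.

For $1<\beta<e/2$, (15) shows that as $d\to0$ the recursion tends to one with $E_0=1/(\beta-1)$ and
$$E_{j+1}=\frac{1/\epsilon_j-E_j}{\beta-1}\ge\frac{e/2-1}{\beta-1}\,E_j .$$
This sequence grows geometrically. For small $d$, the actual sequence thus exceeds $20$ after finitely many steps, and (14) makes it diverge. ∎

### 4.2 NOISY CHANNEL

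Theorem 1 tolerates corrupted comparator bits. As a result, quantization leaves no error floor in the large system limit as the noise vanishes.

**Theorem 5.** *Let $H$ be $M$-spread and well conditioned, and let $0<d\le d_0$. For every $\sigma_0>0$,*
$$P_b\le C\big(\sigma_0+K^{-1/2}\big).$$

*Proof.* We may assume $\sigma_0\le d_0/4$, since otherwise the bound holds by enlarging $C$. With probability at least $1-e^{-cK}$ we have $|\nu|\le2M^2\sqrt K$. In that case
$$|dH^+n-x|\le M^3\sqrt K\,(d/2+2\sigma_0)\le\sqrt{\rho_0K},$$
so $\operatorname{sign}(H^+n)$ is an admissible starting estimate.

Put $b'_\mu=\mathbf 1\{n_\mu\ge1\}$ and $\eta=\max\{\sigma_0,\delta_0\}$. Given $x$, the events $b_\mu'\ne b_\mu$ are independent, with probabilities at most $Q(|y^\eta_\mu|)$. Apply (5), Proposition 1 and Markov's inequality to a band-limited majorant of $Q(|y|)$. These probabilities then sum to at most $C\eta K$, except with probability $K^{-3}$.

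By Chernoff's bound, at most $\Delta=C'\eta K$ bits are corrupted, except with a further probability $e^{-c\sqrt K}$. Theorem 1 with this $\Delta$ gives the result. ∎

## 5. CONCLUSION

We have shown that the perfect detection found in [1] does not require a random channel matrix or a dithered quantizer. For every noiseless well-conditioned spread channel, a sufficiently small constant step size gives bit error probability $O(1/K)$ in polynomial time. Walsh–Hadamard signatures show that this order is exact for the class. For overloaded spread channels, the number of errors can be made bounded whenever some estimate has a small enough constant fraction of errors. We have not optimized the constants, and we have not determined the largest step size or load at which the optimal detector succeeds for a given deterministic matrix.
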